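# Sharp Accuracy Limits of Finite-Time Tracking Differentiators: Failure of Higher Derivative Estimates in Damped Homogeneous Designs and Exact Error Orders of the Hybrid Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the noise-free accuracy of finite-time tracking differentiators in integral-chain form as their small parameter $\varepsilon$ tends to zero. First, we consider continuous, globally stable designs whose homogeneous approximation is stable, has negative degree and has nonzero velocity damping. For every such design, the second-derivative error stays bounded away from zero near each nondegenerate extremum of the input, and all higher estimates diverge there at explicit rates. Then, for sum-of-powers designs of order at least four, convergence is shown to fail on arbitrarily short intervals where the estimated derivatives are nonzero, once vanishingly small smooth input perturbations are admitted. Finally, the exact worst-case orders of both errors of the second-order hybrid finite-time differentiator (HFTD) are determined for inputs with two bounded derivatives, all positive gains and all exponents in $(0,1]$. Its derivative error has a better order than that of a linear filter precisely when it is finite-time stable, and never reaches order $\varepsilon^2$.

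## I. Introduction

Tracking differentiators supply the derivatives needed by backstepping controllers and disturbance estimators. Given an input $v$, one solves

$$\varepsilon^n x^{(n)}=F\big(x-v(t),\,\varepsilon\dot x,\dots,\varepsilon^{n-1}x^{(n-1)}\big) \tag{1}$$

and uses $x^{(j)}$ as an estimate of $v^{(j)}$. If $F$ is linear and stable and $v$ has bounded derivatives of sufficiently high order, every estimate has error $O(\varepsilon)$ after a transient. Fractional powers are introduced into $F$ in order to do better.

The construction goes back to Han and Wang [1]. In [2], [3], Guo and Zhao proved under stability hypotheses that $x\to v$, so that the derivative estimates converge as distributions. In [4], Wang, Chen and Yang used finite-time stability to derive estimates of the form

$$x^{(j)}-v^{(j)}=O(\varepsilon^{\nu-j}),\qquad 0\le j\le n-1, \tag{2}$$

with the aim of making every estimate converge. Linear terms were added in [5], and a high-order version was applied to aircraft control in [6]. In [7], a second-order HFTD generates both the filtered virtual control and the training error of a neural network for a 3-DOF helicopter, and (2) enters the stability proof. The lag of the integral chain was observed in [8]. The differentiators of Levant [9] and of [8] have a different, observer-type structure and are not considered here.

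However, (2) says something about the $j$th derivative only if $\nu>j$, and distributional convergence does not control the signals fed to a controller. We therefore ask whether these filters recover derivatives uniformly, and how accurately. The contributions are the following.

1) For globally stable designs with a stable homogeneous approximation of degree $-h$, $0<h<1/n$, and nonzero velocity damping, the tracking error has exact order $\varepsilon^{1/(1-h)}$. Near each nondegenerate extremum of $v$, the $j$th error has exact order $\varepsilon^{-(j-2)/(1-2h)}$ for $2\le j\le n$. Thus no such design recovers $\ddot v$ uniformly, and (2) is false for $\nu>1/(1-h)$.

2) For sum-of-powers designs of order $n\ge4$, there is a second obstruction away from extrema. Where $\dot v,\dots,v^{(n-1)}$ are nonzero, accurate tracking is unstable for all gains, and convergence is destroyed by vanishingly small smooth perturbations of the input.

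3) For the second-order HFTD and inputs with bounded first and second derivatives, both estimates converge uniformly. Matching upper and lower bounds give the exact worst-case orders for all positive gains and all exponents in $(0,1]$.

The proofs use standard rescaling, Newton polygon and small-gain techniques, together with a Lyapunov function adapted to the lag of the HFTD.

Section II describes the differentiators and collects the tools. Section III proves the three results. Section IV applies them to the data of [7], and Section V concludes.

*Notation:* $\operatorname{sig}(r)^\alpha=|r|^\alpha\operatorname{sign}r$. We write $A\lesssim B$ if $A\le CB$ for all small $\varepsilon$ with $C$ independent of $\varepsilon$, and $A\asymp B$ if also $B\lesssim A$. Solutions need not be unique, and stability always refers to all solutions.

## II. System Description and Preliminaries

### A. System description

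Let $n\ge2$. In the fast time $s=t/\varepsilon$, the variables $z_0=x-v$ and $z_j=\varepsilon^jx^{(j)}$ satisfy

$$z_0'=z_1-\sigma,\qquad z_j'=z_{j+1}\ \ (1\le j\le n-2),\qquad z_{n-1}'=F(z), \tag{3}$$

where $\sigma=\varepsilon\dot v$. We call (3) with $\sigma=0$ the *free chain* of $F$.

Fix $0<h<1/n$ and put

$$w_j=1-jh,\qquad D_Nz=(N^{w_0}z_0,\dots,N^{w_{n-1}}z_{n-1}),\qquad F_N(z)=N^{-w_n}F(D_Nz).$$

**Assumption 1.** The input satisfies $v\in C^n([0,\infty))$ and $|\dot v|\le L$. The initial state $z(0)$ stays in a fixed compact set as $\varepsilon\to0$.

**Assumption 2.** The function $F$ is continuous and has the following properties.

- (i) The origin of its free chain is globally asymptotically stable.
- (ii) $F_N\to F_0$ locally uniformly as $N\to0$, and the origin of the free chain of $F_0$ is asymptotically stable.
- (iii) There is velocity damping: $F_0(0,\pm1,0,\dots,0)\ne0$.

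The limit satisfies $F_0(D_Nz)=N^{w_n}F_0(z)$. Conditions (i) and (ii) are the usual route to finite-time stability. The main examples are the *sum-of-powers designs*

$$F(z)=-\sum_{j=0}^{n-1}\big(l_jz_j+k_j\operatorname{sig}(z_j)^{\alpha_j}\big),\qquad \alpha_j=\frac{w_n}{w_j},\quad k_j>0,\quad l_j\ge0. \tag{4}$$

By [10], Assumption 2 holds for (4) if all $l_j=0$, the polynomial $\lambda^n+\sum k_j\lambda^j$ is Hurwitz, and $h$ is small.

We use one rescaling repeatedly. For $N>0$ and an instant $t_0$, let $T=\varepsilon N^h$ and

$$Y(\theta)=\frac{x(t_0+T\theta)-v(t_0)}N,\qquad V(\theta)=\frac{v(t_0+T\theta)-v(t_0)}N.$$

Then

$$Z:=(Y-V,Y',\dots,Y^{(n-1)})=D_{1/N}z,\qquad Y^{(n)}=F_N(Z). \tag{5}$$

In particular, $N=\tau:=\varepsilon^{1/w_1}$ gives $T=\tau$ and $Y^{(j)}=\tau^{j-1}x^{(j)}$ for $j\ge1$.

The HFTD used in [7] is

$$\varepsilon^2\ddot x=-a(x-v)-b(\varepsilon\dot x), \tag{6}$$

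$$a(e)=a_0e+a_1\operatorname{sig}(e)^{r_1},\qquad b(p)=b_0p+b_1\operatorname{sig}(p)^{r_2},$$

with $a_0,a_1,b_0,b_1>0$ and $r_1,r_2\in(0,1]$. No relation between $r_1$ and $r_2$ is assumed.

### B. Preliminaries

**Lemma 1** ([11], [12]). If the origin of a continuous vector field $f$ is globally asymptotically stable, there is a smooth, proper, positive definite function $\mathcal V$ with $\nabla\mathcal V\cdot f<0$ away from the origin. If $f$ is homogeneous with respect to $D_N$ and its origin is asymptotically stable, there is such a function that is $C^1$ and homogeneous of positive degree.

The next lemma is the usual input-to-state estimate for homogeneous systems; compare [13].

**Lemma 2.** Under Assumptions 1 and 2, there are a continuous positive definite function $\rho$ with $\rho(D_Nz)=N\rho(z)$ and constants $c_*,C_*>0$, all depending only on $F_0$, with the following property. For some $s_*$ and all small $\varepsilon$, every solution of (3) satisfies, for $s\ge s_*$,

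$$\rho(z)\le(C_*\varepsilon L)^{1/w_1}, \tag{7}$$

$$(\rho(z)^h)'\le-c_*\quad\text{whenever } z\neq0\text{ and }\rho(z)^{w_1}\ge C_*|\sigma|. \tag{8}$$

*Proof:* Let $\rho$ be the power of degree one of the homogeneous function that Lemma 1 gives for $F_0$. By homogeneity, $\partial\rho/\partial z_0$ is bounded and $\partial\rho/\partial z_{n-1}=O(\rho^{1-w_{n-1}})$. Since $F-F_0=o(\rho^{w_n})$ near the origin,

$$\rho'\le-c\rho^{w_1}+C|\sigma|$$

on some set $0<\rho\le\rho_*$, with $c,C$ depending only on $F_0$. This gives (8) on that set.

Take the function $\mathcal V$ that Lemma 1 gives for $F$. Choose one sublevel set inside $\{\rho\le\rho_*\}$ and another containing the initial states. On the compact shell between them, $\mathcal V'$ is uniformly negative once $\varepsilon L$ is small. Hence solutions enter $\{\rho\le\rho_*\}$ in bounded fast time and stay there. After a further time $\rho_*^h/c_*$, (8) gives (7). ∎

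**Lemma 3** (Newton polygon). Let $P(\lambda)=\sum_{j=0}^nc_j\lambda^j$, where $c_j=(C_j+o(1))\tau^{-E_j}$ as $\tau\to0$ and $C_j>0$. An edge of slope $\nu$ of the upper concave hull of the points $(j,E_j)$, running from $j=i$ to $j=k$, contributes $k-i$ roots $\tau^\nu(\zeta+o(1))$. Here $\zeta$ ranges over the nonzero roots of $\sum C_j\zeta^j$, the sum being taken over the points on that edge.

*Proof:* The polynomial $\tau^{E_i-i\nu}P(\tau^\nu\zeta)$ converges to this sum, so Hurwitz's theorem applies. ∎

**Lemma 4** (Landau–Kolmogorov). In supremum norms, $\|e'\|^2\le4\|e\|\,\|e''\|$ on a half-line. On a fixed compact interval, $\|e'\|\le C(\|e\|^{2/3}\|e'''\|^{1/3}+\|e\|)$.

## III. Main Results

### A. Failure at extrema of the input

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) For $t\ge\varepsilon s_*$, one has $|x-v|\lesssim\tau=\varepsilon^{1/(1-h)}$. If $t_1>0$ and $\dot v(t_1)\ne0$, then $\max_{|t-t_1|\le\tau}|x-v|\asymp\tau$.

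(b) There are $\Lambda,c,C>0$, depending only on $F_0$, with the following property. Let $t_0>0$, $\dot v(t_0)=0$ and $A=|\ddot v(t_0)|>0$. Put

$$T=(\varepsilon A^h)^{1/(1-2h)},\qquad I=[t_0-\Lambda T,\ t_0+\Lambda T].$$

Then, for all small $\varepsilon$, every solution of (1) satisfies

$$cAT^{2-j}\le\frac1{|I|}\int_I|x^{(j)}-v^{(j)}|\,dt\le\max_I|x^{(j)}-v^{(j)}|\le CAT^{2-j},\qquad 2\le j\le n. \tag{9}$$

Thus the second-derivative error reaches a fixed fraction of $|\ddot v(t_0)|$, however small $\varepsilon$ is. For $j\ge3$, the error is unbounded as $\varepsilon\to0$ and does not tend to zero even in $L^1$.

The proof rests on the following fact about the limit equation for a parabolic input.

**Lemma 5.** Let $V_0(\theta)=\pm\theta^2/2$. Under Assumption 2, the equation

$$Y^{(n)}=F_0(Y-V_0,Y',\dots,Y^{(n-1)}),\qquad\theta\in\mathbb R, \tag{10}$$

has no polynomial solution of degree at most $n$.

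*Proof:* Suppose that $Y$ is such a solution. For every $N>0$,

$$N^{w_n}Y^{(n)}=F_0\big(N(Y-V_0),N^{w_1}Y',\dots,N^{w_{n-1}}Y^{(n-1)}\big).$$

Suppose first that $Y-V_0$ has degree $k\ge2$ and leading coefficient $c\neq0$. Then $\deg Y\le k\le n$. Take $N=\theta^{-k}$ and let $\theta\to\infty$. For $1\le j\le n$,

$$N^{w_j}Y^{(j)}=O(\theta^{-j(1-kh)})\to0.$$

Hence $F_0(c,0,\dots,0)=0$. By homogeneity, the free chain of $F_0$ has nonzero equilibria arbitrarily close to the origin, contradicting (ii).

Otherwise $Y-V_0$ is affine. Take $N=\theta^{-1/w_1}$. Since $w_1<1$, we have $N(Y-V_0)\to0$. Also $N^{w_1}Y'\to\pm1$ and $N^{w_j}Y^{(j)}\to0$ for $j\ge2$. Hence $F_0(0,\pm1,0,\dots,0)=0$, contradicting (iii). ∎

*Proof of Theorem 1:* (a) The upper bound follows from (7). Apply (5) at $t_1$ with $N=\tau$. By (7), $Z$ is bounded, and $V\to\dot v(t_1)\theta$ in $C^1_{\rm loc}$. If the lower bound failed along a sequence, the Arzelà–Ascoli theorem would show that $Y=\dot v(t_1)\theta$ solves the limit equation on $[-1,1]$. Then $F_0(0,\dot v(t_1),0,\dots,0)=0$, which contradicts (iii) by homogeneity.

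(b) Apply (5) at $t_0$ with $N=(\varepsilon^2A)^{1/w_2}$. This gives the stated $T$, and $N=AT^2$. Therefore

$$x^{(j)}-v^{(j)}=AT^{2-j}(Y^{(j)}-V^{(j)}), \tag{11}$$

and $V\to V_0=\pm\theta^2/2$ in $C^n_{\rm loc}$. Choose $\delta\in(0,t_0)$ such that $|\ddot v|\le2A$ on $[t_0-\delta,t_0+\delta]$. Then $|V'(\theta)|\le2|\theta|$ for $|\theta|\le\delta/T$.

Since $w_1/h>1$, there is a constant $K>0$ such that $B(\theta)=K+c_*|\theta|/2$ satisfies $B^{w_1/h}\ge2C_*|\theta|$ on $\mathbb R$. We claim that

$$\rho(Z(\theta))^h\le B(\theta)\qquad(|\theta|\le\delta/T). \tag{12}$$

At $\theta=-\delta/T$, the left side equals $\rho(z)^h\varepsilon/T$, so (12) holds there for small $\varepsilon$. The rescaled form of (8) says that $\rho(Z)^h$ has $\theta$-derivative at most $-c_*$ when $Z\ne0$ and $\rho(Z)^{w_1}\ge C_*|V'|$. This condition holds whenever $\rho(Z)^h\ge B$. The slopes of $B$ are $\pm c_*/2$, so the barrier cannot be crossed. This proves (12).

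The upper bound in (9) now follows, for any fixed $\Lambda$, from (5), (11) and (12).

For the lower bound, let $\mathcal S$ be the set of solutions of (10) that satisfy (12) on all of $\mathbb R$. By the Arzelà–Ascoli theorem and (10), it is compact in $C^n_{\rm loc}$. By Lemma 5, no $Y\in\mathcal S$ has $Y^{(j)}\equiv V_0^{(j)}$ for any $2\le j\le n$. Hence $\mathcal S$ is covered by the increasing open sets

$$\mathcal O_\Lambda=\Big\{Y:\ \int_{-\Lambda}^{\Lambda}|Y^{(j)}-V_0^{(j)}|\,d\theta>\frac1\Lambda\ \text{ for all }2\le j\le n\Big\}.$$

One $\Lambda$ therefore works for all of $\mathcal S$ and for both signs of $V_0$. It depends only on $F_0$.

By (12), any sequence of rescaled solutions with $\varepsilon\to0$ has a subsequence converging in $C^n_{\rm loc}$ to an element of $\mathcal S$. So all rescaled solutions lie in $\mathcal O_\Lambda$ for small $\varepsilon$. Together with (11) and $V\to V_0$, this gives the lower bound in (9). ∎

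### B. Failure away from extrema

The errors in Theorem 1 occur in thin layers. For the designs (4) of order at least four, avoiding those layers does not restore convergence.

**Theorem 2.** Let $n\ge4$ and let $F$ be any design (4). Let $v\in C^n$, and let $t_1>0$ satisfy $v^{(j)}(t_1)\ne0$ for $1\le j\le n-1$. Fix $\delta>0$ and an integer $M\ge n$, and choose a solution $x$ of (1) for each $\varepsilon$.

Consider all inputs $\tilde v$ for which $\tilde v-v$ is smooth, supported in $(t_1,t_1+\delta)$, and of $C^M$ norm at most $\varepsilon$. Consider all corresponding solutions $\tilde x$ that agree with $x$ up to $t_1$. Then

$$\liminf_{\varepsilon\to0}\ \sup_{\tilde v,\tilde x}\ \max_{1\le j\le n-1}\ \max_{[t_1,t_1+\delta]}|\tilde x^{(j)}-\tilde v^{(j)}|>0. \tag{13}$$

*Proof:* Suppose that the supremum in (13) tends to zero along a sequence. We show that the difference of two solutions obeys an unstable linear equation, and then excite its unstable mode.

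*Step 1: The difference equation.* Apply (5) at $t_1$ with $N=\tau$. This gives

$$Y^{(n)}+\varphi_0(Y-V)+\sum_{j=1}^{n-1}\varphi_j(Y^{(j)})=0,\qquad \varphi_j(r)=k_j\operatorname{sig}(r)^{\alpha_j}+l_j\tau^{w_j-w_n}r.$$

By hypothesis, $Y^{(j)}=\tau^{j-1}(v^{(j)}+o(1))$ for $1\le j\le n-1$, and $(Y-V)'=o(1)$. Integrating over unit $\theta$-intervals therefore gives

$$\varphi_0(Y-V)=-k_1\operatorname{sig}(\dot v)^{\alpha_1}+o(1)$$

uniformly for $t\in[t_1,t_1+\delta]$. Thus $x-v=O(\tau)$, and $Y-V$ tends to a nonzero constant on any window $0\le\theta\le S+1$ with $\tau S\to0$. Since $x^{(3)}-v^{(3)}$ is bounded, Lemma 4 yields

$$(Y-V)'=\dot x-\dot v=O(\tau^{2/3}). \tag{14}$$

The same statements hold for every admissible pair $(\tilde v,\tilde x)$.

On such a window, $\xi=\tilde Y-Y$ and $W=\tilde V-V$ satisfy

$$\xi^{(n)}+\sum_{j=0}^{n-1}c_j(\theta)\xi^{(j)}=c_0(\theta)W,\qquad \xi=0\text{ for }\theta\le0. \tag{15}$$

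Here $c_j(\theta)$ is the mean of $\varphi_j'$ between its arguments along the two solutions. With $c_n=1$, we have, uniformly on the window,

$$c_j(\theta)=(C_j+o(1))\tau^{-E_j},\qquad E_0=0,\qquad E_j=\frac{(j-1)(n-j)h}{1-jh}\quad(1\le j\le n), \tag{16}$$

for some constants $C_j>0$. Write $c_j=c_j(0)$. These numbers do not depend on $\tilde v$. By (14) and the boundedness of $x^{(3)}$ and $\tilde x^{(3)}$,

$$|c_j(\theta)/c_j-1|\lesssim\tau^{2/3}(S+1)\qquad(j=0,2). \tag{17}$$

*Step 2: The exponents.* For $j\ge1$,

$$E_j=h^{-1}\big(w_1+w_n-w_j-w_1w_n/w_j\big),$$

which is strictly concave in $j$. Also $E_1=E_n=0$, and $0<E_j<j-1$ for $1<j<n$. Moreover,

$$\frac{E_3}{E_2}=\frac{2(n-3)}{n-2}\,\frac{w_2}{w_3}\ge\frac{2(n-3)}{n-2}\Big(1+\frac{E_2}{n-2}\Big)\ge1+\frac{E_2}2.$$

The last inequality is affine in $E_2$, and it holds at $E_2=0$ and $E_2=1$ because $n\ge4$. Consequently,

$$E_3>E_2,\qquad \tfrac72E_2-2E_3\le\tfrac32E_2-E_2^2\le\tfrac9{16}<\tfrac23. \tag{18}$$

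*Step 3: An unstable root.* Let $P(\lambda)=\sum_{j=0}^n c_j\lambda^j$. Put $\nu=\max_{j\ge1}E_j/j\in(0,1)$ and $\omega=\tau^\nu$, and let $k$ be the largest maximizer. By concavity, the set of maximizers is $\{k\}$ or $\{k-1,k\}$. It does not contain $1$.

By Lemma 3, $P$ has $k$ roots of modulus $\asymp\omega$. They are governed by $p(\zeta)=C_0+\sum C_j\zeta^j$, the sum being over the maximizers. Every other root has modulus much larger than $\omega$ and argument tending to $\pi$. For such a root $\lambda_i$,

$$|1-\lambda/\lambda_i|\gtrsim1+|\lambda|/|\lambda_i|\qquad(\operatorname{Re}\lambda\ge0). \tag{19}$$

Taking products over all roots, Vieta's formulas give

$$|P(\lambda)|=c_0\prod_i|1-\lambda/\lambda_i|,\qquad \sum_j c_j|\lambda|^j\le c_0\prod_i(1+|\lambda|/|\lambda_i|). \tag{20}$$

*Case $k\ge3$.* The polynomial $p$ has no linear term, so the reciprocals of its roots sum to zero. If no root had positive real part, all roots would be imaginary and $p$ would be even. This is impossible if there are two maximizers. If there is one, then $p=C_0+C_k\zeta^k$, which has roots off the imaginary axis.

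Choose a root $\zeta_0$ with $\operatorname{Re}\zeta_0>0$ and a corresponding root $\lambda_0$ of $P$. Choose $\beta_0\in(0,\operatorname{Re}\zeta_0)$ different from the real part of every root of $p$, and put $\beta=\beta_0\omega$. On the line $\operatorname{Re}\lambda=\beta$, (19) then holds for all roots. By (20), $c_j|\lambda|^j\lesssim|P(\lambda)|$ on this line for every $j$.

*Case $k=2$.* Now $\nu=E_2/2$. Put $\Omega=(c_0/c_2)^{1/2}\asymp\omega$ and

$$\varrho=c_3\omega^3\asymp\tau^{3E_2/2-E_3}\to0.$$

By (18) and concavity, $c_j\omega^j=o(\varrho)$ for $j=1$ and for $j\ge4$. One small root is $\lambda_0=i\Omega(1+u)$ with $u\to0$, and the other is its conjugate. Substitution into $P(\lambda_0)=0$ gives

$$2c_0u=-ic_3\Omega^3(1+o(1)),\qquad \operatorname{Re}\lambda_0=\frac{c_3\Omega^4}{2c_0}(1+o(1))>0.$$

Put $\beta=\frac12\operatorname{Re}\lambda_0\asymp\varrho\omega$, and let $\operatorname{Re}\lambda=\beta$. For $|\lambda|\ge2\Omega$, (19) holds for all roots. For $|\lambda|\le2\Omega$, the distance to one small root is at least $\beta$ and the distance to the other is $\gtrsim\omega$, so $|P(\lambda)|\gtrsim\varrho$. Hence, on the whole line,

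$$c_j|\lambda|^j\lesssim|P(\lambda)|\quad(j\ne0,2),\qquad c_j|\lambda|^j\lesssim\varrho^{-1}|P(\lambda)|\quad(j=0,2).$$

In both cases, $\operatorname{Re}\lambda_0-\beta\asymp\beta$. Choose $S=\beta^{-1}\log^2(1/\tau)$. Then $\tau S\to0$, because $\nu<1$ and $2E_2-E_3<1$. In the case $k=2$, (18) also gives $\tau^{2/3}S/\varrho\to0$. Thus (16) and (17) imply, in both cases,

$$\sum_{j=0}^{n-1}\ \sup_{[0,S+1]}|c_j(\theta)-c_j|\ \sup_{\operatorname{Re}\lambda=\beta}\frac{|\lambda|^j}{|P(\lambda)|}\longrightarrow0. \tag{21}$$

*Step 4: Exciting the root.* Fix a smooth nonzero function $\chi\ge0$ supported in $(0,1)$. Put $\eta=\tau^{M+1}$ and

$$W(\theta)=\eta\,\chi(\beta\theta)\cos(\theta\operatorname{Im}\lambda_0).$$

The corresponding perturbation $\tilde v-v$ has $C^M$ norm $O(\tau^2)$, so it is admissible. A solution $\tilde x$ exists because $F$ is continuous and has at most linear growth.

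Write $\widehat f$ for the Laplace transform and $\|f\|_\beta^2=\int_0^\infty f^2e^{-2\beta\theta}d\theta$. Then

$$\|W\|_\beta\lesssim\eta\beta^{-1/2},\qquad \operatorname{Re}\widehat W(\lambda_0)\gtrsim\eta\beta^{-1},\qquad |\widehat f(\lambda_0)|\lesssim\beta^{-1/2}\|f\|_\beta. \tag{22}$$

The second bound uses $\inf_{y\in\mathbb R}\int\chi(r)\cos^2(yr)\,dr>0$. The third is the Cauchy–Schwarz inequality.

Multiply $\xi$ by a translate of a fixed smooth cutoff, equal to $1$ up to $S$ and to $0$ after $S+1$. Call the product $\xi_c$, and let $f=P(d/d\theta)\xi_c$. By (15),

$$f=c_0(\theta)W-\sum_{j<n}(c_j(\theta)-c_j)\xi_c^{(j)}+R.$$

The remainder $R$ is supported in $[S,S+1]$. It is bounded by a fixed power of $1/\tau$, since $\xi,\dots,\xi^{(n-1)}$ are bounded. As $e^{-\beta S}$ is smaller than every power of $\tau$, we have $\|R\|_\beta=o(\eta)$.

By Plancherel's theorem and (21), the sum has norm $o(\|f\|_\beta)$. It follows that $\|f-c_0W\|_\beta=o(\eta\beta^{-1/2})$, and (22) gives $\widehat f(\lambda_0)\ne0$. But $\xi_c$ has compact support and zero initial data, so

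$$\widehat f(\lambda_0)=P(\lambda_0)\widehat{\xi_c}(\lambda_0)=0.$$

This contradiction proves (13). ∎

### C. Exact accuracy of the HFTD

Fix $L>0$. Call a pair $(v,x)$ *admissible* if $|\dot v|\le L$, the function $\dot v$ is $L$-Lipschitz, and $x$ solves (6) with $|x(0)-v(0)|\le L$ and $|\dot x(0)|\le L$. Define

$$\mathcal E_j(\varepsilon)=\sup_{(v,x)\text{ admissible}}\ \sup_{t\ge1}|x^{(j)}(t)-v^{(j)}(t)|,\qquad j=0,1.$$

**Theorem 3.** Let the gains in (6) be positive, let $r_1,r_2\in(0,1]$, and put $\kappa=r_2/r_1$. Then $\mathcal E_0\asymp\varepsilon^{\gamma_0}$ and $\mathcal E_1\asymp\varepsilon^\gamma$, where

$$\gamma_0=\min\Big\{\kappa,\ \frac{6-2r_2}{1+r_1}\Big\},\qquad 
\gamma=\begin{cases}\kappa/(2-\kappa),&\kappa\le1,\\ \kappa,&1\le\kappa\le2-r_2,\\ 2-r_2,&\kappa\ge2-r_2.\end{cases} \tag{23}$$

The three values of $\gamma$ come from reversals of the input, changes of the lag, and resonance, respectively. In all three regimes,

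$$\gamma_0=\min\{\kappa,\ 2(1+\gamma)/(1+r_1)\}. \tag{24}$$

We work in fast time, with $e=x-v$, $p=\varepsilon\dot x$, $d=p-\sigma$ and $m=\varepsilon^2L$. Then

$$e'=d,\qquad p'=-q,\qquad q=a(e)+b(p),\qquad|\sigma|\le\varepsilon L,\qquad|\sigma'|\le m.$$

Let $g=a^{-1}\circ b$. For constant $\sigma$, the equilibrium is $p=\sigma$, $e=-g(\sigma)$. Define

$$\eta=e+g(p),\qquad G=\int_{-g(p)}^e\big(a(r)+b(p)\big)\,dr,\qquad Q=d^2+G.$$

Monotonicity of $a$ gives $0\le G\le\eta q$. Lower bounds on the slope of $a$ give

$$G\ge\tfrac12a_0\eta^2,\qquad G\ge\tfrac12a_1r_1E^{r_1-1}\eta^2\quad\text{if }|e|,|g(p)|\le E. \tag{25}$$

Taking $E=2|\eta|$ when $|\eta|>|g(p)|$, we obtain

$$|e|\le2|g(p)|+CG^{1/(1+r_1)}. \tag{26}$$

Finally, $g'(p)=b'(p)/a'(g(p))$ for $p\neq0$, and

$$|g(p)|\asymp|p|^\kappa,\quad g'(p)\asymp|p|^{\kappa-1}\quad(0<|p|\le1),\qquad g'(p)\asymp1\quad(|p|\ge1). \tag{27}$$

**Lemma 6.** Let $\mu>0$ and $\Delta\ge0$. Suppose that, for $s\ge s_0$,

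$$b'(p)\ge2\mu\ \text{ if }p\neq0,\qquad G\ge\mu^2\eta^2,\qquad\mu|g(p)-g(\sigma)|\le|d|+\Delta,\qquad|\sigma'|\le\mu\Delta. \tag{28}$$

Then

$$Q(s)\le6Q(s_0)\exp\big(-\mu(s-s_0)/16\big)+216\Delta^2. \tag{29}$$

*Proof:* Where $p\ne0$, we have $G'=qd-b'(p)\eta q$. On each component of the open set $\{\eta\ne0\}$, the function $p$ is strictly monotone and so vanishes at most once. Outside this set, $G=q=0$. Summing over the components shows that

$$G'\le qd-2\mu\eta q$$

holds in integrated form on every interval. The differential inequalities below are meant in that sense.

Introduce

$$X=ed+\int_\sigma^pg(r)\,dr=\eta d-\Gamma,\qquad\Gamma=\int_\sigma^p\big(g(p)-g(r)\big)\,dr.$$

Direct differentiation gives

$$X'=d^2-\eta q-(e+g(\sigma))\sigma'.$$

Let $U=\frac12d^2+G-\frac14\mu X$. By (28), $\mu|\eta d|\le Q/2$ and $0\le\mu\Gamma\le|d|(|d|+\Delta)$. Hence

$$\tfrac38Q\le U\le2Q+\Delta^2.$$

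Also $\mu|e+g(\sigma)|\le\sqrt G+|d|+\Delta$. Using $d'=-q-\sigma'$ and $\eta q\ge G$, we find

$$\frac{U'}\mu\le\Delta|d|-\frac74G-\frac14d^2+\frac\Delta4\big(\sqrt G+|d|+\Delta\big)\le-\frac Q8+4\Delta^2\le-\frac U{16}+5\Delta^2.$$

Integration gives (29). ∎

*Proof of Theorem 3:* Below, $c$ is a sufficiently small constant, and $C$ is a sufficiently large constant chosen after $c$. Admissibility gives $Q(0)\lesssim1$.

*Step 1: Upper bounds.* Suppose first that $\kappa\le1$. Put $\delta=\varepsilon^{1+\gamma}$, so that $\delta^{1-\kappa}=\varepsilon^{1-\gamma}\le1$. By (27),

$$|g(p)-g(\sigma)|\lesssim|d|+|d|^\kappa.$$

Since $\delta^{1-\kappa}|d|^\kappa\le|d|+\delta$, condition (28) holds for all $s\ge0$ with

$$\mu=c\varepsilon^{1-\gamma},\qquad\Delta=C\varepsilon^{1+\gamma}. \tag{30}$$

Now suppose that $\kappa>1$. Then $g$ is globally Lipschitz, so (28) holds with $\mu=c$ and $\Delta=C\varepsilon^2$. For $t\ge1/2$, Lemma 6 gives $Q\lesssim\varepsilon^4$. By (26) and (27),

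$$|p|\lesssim\varepsilon,\qquad |e|+|g(p)|\lesssim\varepsilon^\kappa+\varepsilon^{4/(1+r_1)}.$$

For $t\ge1/2$, these bounds allow the choice (30). The first condition in (28) follows from $\gamma\le2-r_2$, the third from $\gamma\le\kappa$, and the fourth from the choice of $C$. The second follows from (25) and the inequalities

$$2\gamma-2\le\kappa-r_2=\kappa(1-r_1),\qquad 2\gamma-2\le2(1-r_2)\le\frac{4(1-r_1)}{1+r_1}.$$

In both cases, (29) gives $Q\lesssim\varepsilon^{2+2\gamma}$ for $t\ge1$, because its exponential term is smaller than every power of $\varepsilon$. Since $\dot x-\dot v=d/\varepsilon$, we obtain $\mathcal E_1\lesssim\varepsilon^\gamma$. By (24) and (26), $\mathcal E_0\lesssim\varepsilon^{\gamma_0}$.

*Step 2: Ramps and reversals.* The equilibrium for a ramp of slope $L/2$ gives

$$\mathcal E_0\ge g(\varepsilon L/2)\gtrsim\varepsilon^\kappa. \tag{31}$$

Let $0<\Sigma\le\varepsilon L$ satisfy $b(\Sigma/2)\ge m$. Put $\ell=\Sigma/m$ and $s_1=1/\varepsilon$. Keep the system at the equilibrium for $\sigma=-\Sigma$ until $s_1$. Then increase $\sigma$ at rate $m$ to $\Sigma$, and hold it there. Let $D$ be the maximum of $|d|$ on $[s_1,s_1+3\ell]$.

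Suppose that $D\le\Sigma/2$. On the last third of this interval, $p\in[\Sigma/2,3\Sigma/2]$. The mean of $a(e)=-b(p)-p'$ over that third is therefore at most $-b(\Sigma/2)+m\le0$. So $e$ falls from $g(\Sigma)$ to a nonpositive value within time $3\ell$. In every case, then,

$$D\ge\min\Big\{\frac\Sigma2,\ \frac{m\,g(\Sigma)}{3\Sigma}\Big\}.$$

Take $\Sigma=\varepsilon^{2/(2-\kappa)}$ if $\kappa<1$, and $\Sigma=\varepsilon L$ if $\kappa\ge1$. Both choices are allowed for small $\varepsilon$. They give $\mathcal E_1\gtrsim\varepsilon^\gamma$ whenever $\kappa\le2-r_2$.

*Step 3: Resonance.* Let $\kappa>2-r_2$. Put

$$\Sigma=\varepsilon L/2,\qquad e_*=-g(\Sigma),\qquad K=2\max_{[\Sigma/2,\,3\Sigma/2]}b'\asymp\varepsilon^{r_2-1}.$$

Keep $\sigma=\Sigma$ until $s_1$. The vector field is smooth near the equilibrium. By solving backward from a sufficiently close state, we can arrange admissible initial data with $e(s_1)=e_*$ and $0<|d(s_1)|<m/K$.

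From $s_1$ on, generate the input by

$$\sigma=\sigma(e)=\Sigma-K(e-e_*).$$

Do so until the first time $s_2$ at which $|d|=m/K$ or $|e-e_*|=\Sigma/(4K)$, and hold $\sigma$ constant afterwards. Before $s_2$, we have $|\sigma'|=K|d|\le m$ and $\sigma,p\in[\Sigma/2,3\Sigma/2]$. Hence the pair is admissible.

Define $\Phi$ by $\Phi(e_*)=0$ and $\Phi'(e)=a(e)+b(\sigma(e))$. On the strip $|e-e_*|\le\Sigma/(4K)$, we have $|e|\lesssim\varepsilon^{2-r_2}$. The slope of $a$ there is $\gtrsim\varepsilon^{-(2-r_2)(1-r_1)}$. Because $\kappa>2-r_2$, this dominates the slope of $b(\sigma(e))$, which is $O(K^2)$. So $\Phi'$ is strictly increasing on the strip and vanishes only at $e_*$.

The energy $H=d^2/2+\Phi(e)$ satisfies $H(s_1)>0$ and

$$H'=Kd^2-d\big(b(\sigma+d)-b(\sigma)\big)\ge\tfrac12Kd^2.$$

If $s_2=\infty$, then $H$ is bounded and $d\in L^2$. Barbalat's lemma gives $d\to0$ and then $d'\to0$. Hence $e\to e_*$ and $H\to0$, a contradiction.

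Thus $s_2<\infty$. The exit $|e-e_*|=\Sigma/(4K)\asymp\varepsilon^{2-r_2}$ is excluded by Step 1, since $\gamma_0>2-r_2$. Therefore $|d(s_2)|=m/K$, and $\mathcal E_1\gtrsim\varepsilon^{2-r_2}$.

*Step 4: The tracking error.* By Step 1 and (31), every admissible pair satisfies

$$|e''|\le|a(e)|+|b(p)|+m\lesssim\mathcal E_0^{r_1}+\varepsilon^{r_2}\lesssim\mathcal E_0^{r_1}\qquad(s\ge s_1).$$

Lemma 4 gives $(\varepsilon\mathcal E_1)^2\lesssim\mathcal E_0^{1+r_1}$. Combining this with $\mathcal E_1\gtrsim\varepsilon^\gamma$, (24) and (31), we obtain $\mathcal E_0\gtrsim\varepsilon^{\gamma_0}$. ∎

The next corollary identifies what finite-time stability contributes. The stability criterion itself is of a classical type; compare [14].

**Corollary 1.** For (6), the following statements are equivalent:

- $\mathcal E_1=o(\varepsilon)$;
- $r_1<r_2<1$;
- the free chain is finite-time stable.

No choice of positive gains and exponents in $(0,1]$ gives $\mathcal E_1=O(\varepsilon^2)$.

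*Proof:* The statements about $\mathcal E_1$ follow from (23). For the stability criterion, let $\sigma=0$.

Suppose that $r_1<r_2<1$. Lemma 6, with $\mu=c$ and $\Delta=0$, shows that $Q\to0$ and $Q(s)\le6Q(s_0)$. If $Q(s_0)\le R^2$ with $R$ small, then $|p|+|e|+|g(p)|\le CR$ from then on. By (25) and (27), Lemma 6 applies with $\Delta=0$ and $\mu=cR^{-\vartheta}$, where

$$\vartheta=\min\{1-r_2,\ (1-r_1)/2,\ \kappa-1\}>0.$$

Thus $Q\le R^2/4$ after a time $O(R^\vartheta)$. These times are summable as $R$ is repeatedly halved, which proves finite-time stability.

If $r_2=1$, the energy $H=p^2/2+\int_0^ea(r)\,dr$ satisfies $H'\ge-2(b_0+b_1)H$. It cannot reach zero in finite time.

Finally, let $r_1\ge r_2$ and $r_2<1$. Choose $K$ with $b_1K^{r_2}>a_1$. For small $e>0$, we have $p'<0$ on $p=0$, while on $p=-Ke$,

$$(p+Ke)'=b(Ke)-a(e)-K^2e>0.$$

The sector $-Ke\le p\le0$ is therefore forward invariant near the origin. Within it $e'\ge-Ke$, so $e$ stays positive. ∎

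## IV. Illustrative Examples

The examples follow from the theorems; no simulation is involved.

The HFTD in [7] uses $r_1=r_2=1/2$ and $a_1=b_1$. It is not finite-time stable, and its steady error on a ramp is $-\varepsilon\dot v(1+o(1))$. Hence (2) fails for every $\nu>1$. Nevertheless, Theorem 3 shows that its worst-case derivative error has order $\varepsilon$. The table shows the effect of changing $r_1$ while keeping $r_2=1/2$.

| $r_1$ | Finite-time stable | Order of $\mathcal E_0$ | Order of $\mathcal E_1$ |
|---|---|---|---|
| $1$ | no | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}$ |
| $1/2$ | no | $\varepsilon$ | $\varepsilon$ |
| $1/3$ | yes | $\varepsilon^{3/2}$ | $\varepsilon^{3/2}$ |
| $1/10$ | yes | $\varepsilon^{50/11}$ | $\varepsilon^{3/2}$ |

These orders require an input with a Lipschitz derivative. The virtual control in [7] contains a fractional power and need not have one, so Theorem 3 does not by itself establish the closed-loop claim of that paper.

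Next, take the elevation reference of [7],

$$v(t)=\frac{\pi}{18}\sin\Big(0.3\pi t-\frac\pi2\Big),$$

and any design satisfying Assumption 2. By Theorem 1, the acceleration error near each instant $t=10k/3$, $k\ge1$, stays bounded away from zero as $\varepsilon\to0$. For $n\ge3$, the jerk error there grows like $\varepsilon^{-1/(1-2h)}$. A stable linear chain of the same order recovers both quantities with error $O(\varepsilon)$.

## V. Conclusion

For damped integral-chain differentiators with a stable homogeneous approximation of negative degree, finite-time stability improves the tracking error but prevents uniform recovery of the second derivative. Higher estimates diverge at nondegenerate extrema of the input. Sum-of-powers designs of order at least four are also unstable along accurate trajectories on which the estimated derivatives are nonzero. The second-order HFTD does recover the first derivative of inputs with two bounded derivatives, with the exact worst-case orders (23). Measurement noise, and convergence of the first-derivative estimate alone for $n\ge3$, are not settled here.
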